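# Convergence of cut-balanced consensus seeking systems: a short proof by gambler's ruin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hendrickx and Tsitsiklis proved that a continuous-time consensus seeking system with nonnegative, measurable, cut-balanced coefficients always converges, and described which agents share a limit. We give a short proof of their theorem that never sorts the agents. After rescaling, the trajectory is the mean of a voter model. Cut-balance says that the number of ones in this model performs a gambler's ruin walk with bounded odds, and a one-line inequality then bounds the total motion of the agents. The description of the limits follows in a few lines. As in the original theorem, generic disagreement between components requires locally integrable coefficients. Without local integrability, the agreement statement needs a small correction, which we supply. The same argument applies to cut-balanced discrete-time systems whose diagonal coefficients are bounded away from zero.

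## I. Introduction

Let $n$ agents hold real values $x_1(t),\dots,x_n(t)$, which attract one another according to

$$\frac{d}{dt}x_i(t)=\sum_{j=1}^n a_{ij}(t)\big(x_j(t)-x_i(t)\big). \tag{1}$$

The coefficients $a_{ij}:[0,\infty)\to[0,\infty)$ are measurable, and we take $a_{ii}=0$. A *solution* is a locally absolutely continuous function that satisfies (1) almost everywhere, or equivalently, that satisfies the integral form of (1). The following hypothesis is due to Hendrickx and Tsitsiklis [1].

**Assumption 1** (Cut-balance). There is a $K\ge1$ for which

$$\sum_{i\in S,\,j\notin S}a_{ij}(t)\le K\sum_{i\in S,\,j\notin S}a_{ji}(t) \tag{2}$$

holds at every time $t$ and for every set $S$ of agents.

Applying (2) to the complement of $S$ gives the two-sided form used in [1]. The main theorem of that paper says that Assumption 1 alone forces every solution to converge. For locally integrable coefficients, it also identifies the groups of agents with a common limit, for generic initial values, as the components of a graph of unbounded interactions.

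We prove this theorem by replacing averaging with copying. Each agent holds a bit, and agent $i$ copies the bit of agent $j$ at rate $a_{ij}(t)$. The expected bits obey (1). If $S$ is the set of agents holding a one, the two sums in (2) are exactly the rates at which the number of ones goes down and up. A walk on $\{0,\dots,n\}$ with bounded odds and absorbing endpoints takes a bounded number of steps on average. The expected bits can therefore travel only a finite distance.

### A. Background

The proof in [1], which develops an idea from [2], sorts the values at each instant. It shows that a geometrically weighted sum of the $m$ smallest values is monotone, for each $m$. Since the order may change infinitely often in finite time, an appendix establishes the evolution equation of the sorted vector. Further arguments pass from sorted values back to individual agents, extract the integrability of $a_{ij}|x_j-x_i|$, and separate the components.

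Sorting also underlies the extensions of Martin and Girard [3] to slowly diverging ratios, of Proskurnikov and Cao [4] to differential inequalities, and of Touri and Langbort [5] to random discrete-time systems. Two other approaches rest on substantial prior theorems. Martin and Hendrickx [6] sample the trajectory and invoke a discrete-time cut-balance theorem. Bolouki and Malhamé [7] use Sonin's decomposition-separation theorem for inhomogeneous Markov chains.

Our ingredients are classical. The copying process is the voter model [8], [9], and the linear evolution of its mean is well known. The closest use of it that we know is by Parasnis et al. [10], who show that a discrete-time averaging system is ergodic if and only if the associated copying process almost surely reaches agreement in finite time. Counting the steps of a voter model by gambler's ruin is also familiar; see [11, Section 3] for an unbiased instance. Our exponential test function is de Moivre's device for the ruin problem, and it corresponds to the geometric weights of [1] (see Section IV).

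### B. Our contribution

What appears to be new is the reading of cut-balance as a bound on the odds of this walk, and its use to bound the motion of the deterministic system. The resulting proof needs no sorted trajectory, no treatment of ties, no nonsmooth function, no summation by parts, and no induction over ranks. Beyond elementary integration theory, it uses only textbook facts about linear differential equations. Convergence and agreement both follow from a single estimate, which comes with an explicit constant.

### C. Outline

Section II contains the theorem and its complete proof. Section III, which is not needed for that proof, carries the argument over to discrete time. Section IV relates our test function to the weighted sums of [1].

## II. Main Convergence Result and Proof

The *unbounded interactions graph* $G$ has the agents as nodes, and has an edge $(j,i)$ when

$$\int_T^\infty a_{ij}(t)\,dt=\infty\quad\text{for every }T\ge0. \tag{3}$$

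The following observation from [1] makes the term "component" unambiguous.

**Lemma 1.** *Under Assumption 1, the weakly and strongly connected components of $G$ coincide.*

*Proof.* Let $S$ be the set of nodes reachable from a node $k$. No edge leaves $S$, so the right side of (2) is integrable on some interval $[T,\infty)$. Then so is the left side, and no edge enters $S$. Thus every node with a path to $k$ is reachable from $k$. ∎

The last part of the theorem uses one more hypothesis.

**Assumption 2** (Local integrability). Every $a_{ij}$ is integrable on bounded intervals.

In [1], edges are defined by (3) with $T=0$ only. The two definitions coincide under Assumption 2. Without that assumption, the agreement claim in part (b) below is false for the definition in [1], as Example 1 will show. Apart from this correction and the explicit constant, the following is Theorem 1 of [1].

**Theorem 1.** *Let Assumption 1 hold, and let $x$ be a solution of (1). Write $m=\min_i x_i(0)$ and $M=\max_i x_i(0)$.*

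*(a) Each $x_i(t)$ converges to a limit $x_i^*\in[m,M]$.*

*(b) We have*

$$\int_0^\infty\sum_{i,j}a_{ij}(t)\,|x_j(t)-x_i(t)|\,dt\le (K+2)^n(M-m), \tag{4}$$

*and $x_i^*=x_j^*$ whenever $i$ and $j$ lie in the same component of $G$.*

*(c) Let Assumption 2 hold as well, and let $i$ and $j$ lie in different components of $G$. Then the initial vectors for which $x_i^*=x_j^*$ form a subspace of dimension $n-1$.*

We first recall the facts about linear equations that we need. A *rate matrix* is a square matrix with nonnegative off-diagonal entries and zero row sums. Let $Q(t)$ be a rate matrix with locally integrable entries, and let $\|\cdot\|$ be the maximum norm.

- **(F1)** For locally integrable $r$, the equation $\dot z=Qz+r$ has a unique solution on $[0,\infty)$ with a prescribed value at a prescribed time $s$. For $t\ge s$, it satisfies $\|z(t)\|\le\|z(s)\|+\int_s^t\|r(\tau)\|\,d\tau$.
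- **(F2)** The solution of $\dot p=pQ$ that starts from a probability row vector remains a probability vector.

Existence, uniqueness and the variation of constants formula are in [12, Appendix C]. The rest holds because the forward transition matrices are stochastic. Their rows sum to one since $Q\mathbf 1=0$. Their entries are nonnegative since replacing $Q$ by the nonnegative matrix $Q-(\operatorname{tr}Q)I$ only multiplies them by a positive scalar.

We write (1) as $\dot x=A(t)x$, where $A(t)$ is the rate matrix with off-diagonal entries $a_{ij}(t)$. The next lemma is the heart of the proof.

**Lemma 2.** *Let Assumptions 1 and 2 hold. A solution with $x(0)\in[0,1]^n$ stays in $[0,1]^n$, and the integral in (4) is at most $(K+2)^n$.*

*Proof.* For $\xi\in\{0,1\}^n$, let $\xi^{ij}$ be $\xi$ with its $i$th bit replaced by $\xi_j$. The voter model has the rate matrix $Q(t)$ that acts on functions $f:\{0,1\}^n\to\mathbb R$ by

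$$(Q(t)f)(\xi)=\sum_{i,j}a_{ij}(t)\big(f(\xi^{ij})-f(\xi)\big).$$

Let $p(0)$ be the law of independent bits with means $x_i(0)$, and let $\dot p=pQ$. By (F2), $p(t)$ is a probability distribution. Writing $\mathbb E_t$ for expectation under $p(t)$, we have, almost everywhere,

$$\frac{d}{dt}\mathbb E_t[f]=\mathbb E_t[Q(t)f]. \tag{5}$$

First take $f(\xi)=\xi_i$, for which $Qf=\sum_j a_{ij}(\xi_j-\xi_i)$. By (5), the vector $\mathbb E_t[\xi]$ solves (1). Uniqueness gives

$$x(t)=\mathbb E_t[\xi]\in[0,1]^n.$$

Next take $f(\xi)=\lambda^{|\xi|}$, where $\lambda=K+2$ and $|\xi|$ is the number of ones. This number goes up and down at the rates

$$u=\sum_{\xi_i=0,\ \xi_j=1}a_{ij},\qquad d=\sum_{\xi_i=1,\ \xi_j=0}a_{ij}.$$

Condition (2) with $S=\{i:\xi_i=1\}$ reads $d\le Ku$. Hence

$$(Qf)(\xi)=\lambda^{|\xi|-1}(\lambda-1)(\lambda u-d)\ \ge\ (K+1)u\ \ge\ u+d. \tag{6}$$

(If $\xi=0$, all terms vanish.) Since $u+d=\sum_{i,j}a_{ij}|\xi_j-\xi_i|$, equations (5) and (6) give

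$$\frac{d}{dt}\mathbb E_t[f]\ \ge\ \sum_{i,j}a_{ij}\,\mathbb E_t|\xi_j-\xi_i|\ \ge\ \sum_{i,j}a_{ij}\,|x_j-x_i|.$$

Integrate, and use $0\le f\le\lambda^n$. ∎

Parts (a) and (b) do not assume local integrability. A truncation removes that hypothesis.

**Lemma 3.** *Lemma 2 holds without Assumption 2.*

*Proof.* Let $B_N=\{t:\max_{i,j}a_{ij}(t)>N\}$. Set $A^N=0$ on $B_N$ and $A^N=A$ elsewhere. The new coefficients $a^N_{ij}$ are bounded and satisfy (2) with the same $K$. Lemma 2 therefore applies to the solution of $\dot x^N=A^Nx^N$ with $x^N(0)=x(0)$.

The difference $z=x-x^N$ satisfies $\dot z=A^Nz+\mathbf 1_{B_N}\dot x$ and $z(0)=0$. Each time lies outside $B_N$ for large $N$, so (F1) and dominated convergence give

$$\|x(t)-x^N(t)\|\le\int_{[0,t]\cap B_N}\|\dot x(\tau)\|\,d\tau\longrightarrow0.$$

Thus $x(t)\in[0,1]^n$, and $a^N_{ij}|x^N_j-x^N_i|\to a_{ij}|x_j-x_i|$ pointwise. Fatou's lemma gives the bound on the integral. ∎

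*Proof of Theorem 1.* For any $\delta>M-m$, the function $(x-m\mathbf 1)/\delta$ is a solution that starts in $[0,1]^n$. Applying Lemma 3 and letting $\delta$ decrease to $M-m$, we obtain $x(t)\in[m,M]^n$ and the bound (4). By (1) and (4), each $\dot x_i$ is integrable on $[0,\infty)$, so $x_i$ converges. This proves (a).

If $x_i^*\ne x_j^*$, then $|x_j-x_i|$ is bounded away from zero on some interval $[T,\infty)$. By (4), $a_{ij}$ is integrable there, so $(j,i)$ is not an edge. The limits thus agree along edges, and hence on components. This proves (b).

For (c), let $e$ be the indicator vector of the component of $i$. The entries $(Ae)_k=\sum_l a_{kl}(e_l-e_k)$ involve only coefficients that join this component to its complement. We can therefore choose $T$ with $\int_T^\infty\|A(t)e\|\,dt<1/2$. By Assumption 2 and (F1), there is a solution $x$ on $[0,\infty)$ with $x(T)=e$. The difference $z=x-e$ satisfies $\dot z=Az+Ae$ and $z(T)=0$. So (F1) gives $\|x^*-e\|<1/2$, and in particular $x_i^*>1/2>x_j^*$. The linear functional $x(0)\mapsto x_i^*-x_j^*$ is therefore nonzero, and its kernel has dimension $n-1$. ∎

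We close the section by showing why (3) refers to every $T$.

**Example 1.** Let $n=3$. Take $a_{12}=a_{21}=1/t$ on $(0,1)$ and $a_{23}=a_{32}=1$ on $[1,2]$, with all other values zero. These coefficients are symmetric, hence cut-balanced. Starting from $(0,0,1)$, there is a solution that is constant until time $1$, after which agents 2 and 3 approach each other for one unit of time. Its limits satisfy

$$x_1^*=0\ne\tfrac12(1-e^{-2})=x_2^*,$$

although $\int_0^\infty a_{12}(t)\,dt=\infty$. With the graph of [1], the agreement claim in (b) thus needs Assumption 2, which the proof in [1] does invoke at that step. With definition (3), it holds under Assumption 1 alone. □

## III. Discrete-time systems

Discrete time is treated in [1] by a separate contraction argument. Here it suffices to let the agents copy simultaneously. The statement below is known; see [5] and [7, Proposition 2].

**Theorem 2.** *Let $x_i(t+1)=\sum_j a_{ij}(t)x_j(t)$ for $t=0,1,\dots$, where the matrices $(a_{ij}(t))$ are stochastic, satisfy (2), and have diagonal entries at least $\alpha>0$. Then each $x_i(t)$ converges to a limit $x_i^*\in[\min_jx_j(0),\max_jx_j(0)]$, and $x_i^*=x_j^*$ whenever $\sum_t a_{ij}(t)=\infty$.*

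*Proof.* The values stay in their initial range because the matrices are stochastic. Rescale so that $x(0)\in[0,1]^n$, and draw bits $\xi_i(0)$ with means $x_i(0)$. Given $\xi(t)=\xi$, draw the bits $\xi_i(t+1)$ independently, with means $\sum_j a_{ij}(t)\xi_j$. Then $\mathbb E[\xi(t)]=x(t)$.

Bit $i$ flips with conditional probability $q_i=\sum_j a_{ij}|\xi_j-\xi_i|\le1-\alpha$. These probabilities add up to $u$ over the zeros and to $d$ over the ones, with $u$ and $d$ as in Lemma 2. The product $P=\prod_{\xi_i=1}(1-q_i)$ is at least $1-d$ and at least $\alpha^n$. With $\lambda=1+(2K+1)\alpha^{-n}$, we obtain

$$\begin{aligned}
\mathbb E\big[\lambda^{|\xi(t+1)|-|\xi|}\mid\xi(t)=\xi\big]
&\ge P\prod_{\xi_i=0}\big(1+(\lambda-1)q_i\big)\\
&\ge P+(\lambda-1)Pu\\
&\ge 1-d+(2K+1)u\ \ge\ 1+u+d.
\end{aligned}$$

Multiply by $\lambda^{|\xi|}\ge1$ and take expectations. At each step, $\mathbb E[\lambda^{|\xi(t)|}]$ increases by at least $\mathbb E[u+d]\ge\sum_{i,j}a_{ij}|x_j-x_i|$. Consequently,

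$$\sum_{t\ge0}\sum_{i,j}a_{ij}(t)\,|x_j(t)-x_i(t)|\le\lambda^n.$$

The increments of each $x_i$ are therefore absolutely summable, and $x_i^*\ne x_j^*$ forces $\sum_t a_{ij}(t)<\infty$. ∎

Under the hypotheses of [1, Theorem 2], the two sums in (2) either both vanish or both lie in $[\alpha,n]$. Those systems are thus covered, with $K=n/\alpha$.

## IV. Concluding remarks

The voter model also explains the weights in the original proof. Let $x\in[0,1]^n$ have sorted entries $y_1\le\dots\le y_n$. Draw a single uniform threshold $U\in[0,1]$, and set $\xi_i=1$ exactly when $x_i>U$. These bits have mean $x$, and

$$\mathbb E\big[\lambda^{|\xi|}\big]=1+(\lambda-1)\lambda^n\sum_{k=1}^n\lambda^{-k}y_k.$$

The sum on the right is the function $S_n$ of [1], with $\lambda$ in place of $K$. The sorting proof can thus be viewed as rebuilding the law of the bits from $x(t)$ at every instant, which requires following the order of the agents. Letting that law evolve by its own linear equation keeps the same mean and makes the order irrelevant.
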